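# Trust-Region Norms Compatible with Truncated Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled trust-region interior-point SQP algorithm of Dennis, Heinkenschloss and Vicente truncates conjugate gradients in a norm other than that of the preconditioner. It can therefore stop on the boundary of a trust region that contains the quasi-Newton step. We determine all ellipsoidal trust regions for which this happens for no gradient and no radius, assuming exact arithmetic and a positive definite preconditioned Hessian $A$ that is not a multiple of the identity. The ellipsoid must be centered at the starting point, and its matrix $M$ must commute with $A$. Moreover, every polynomial extrapolation of the eigenvalues of $A^{-1}M$, from a set of eigenvalues of $A$ to zero, must be at least one half of the largest value used. These conditions are also sufficient. With one in place of one half, they characterize the norms that increase along the whole conjugate-gradient path.

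For indefinite $A$ and commuting $M$, the same monotonicity criterion holds, and it involves only the positive eigenvalues. The functions $\phi$ for which $M=\phi(A)$ works for every positive definite $A$ are characterized by a Laplace transform. Bounds on the overshoot are derived for some optimal control problems.

**Keywords.** trust-region methods, truncated conjugate gradients, SQP, monotonicity, orthogonal polynomials, completely monotone functions, optimal control.

**AMS subject classifications.** 65F10, 65K05, 90C55

## 1. Introduction.

We study the approximate solution of the subproblem

$$
\begin{array}{rl}
\text{minimize} & \tfrac12 z^TAz-g^Tz\\
\text{subject to} & \Phi(z)=2c^Tz+z^TMz\le\Delta,
\end{array}\tag{1}
$$

where $A,M\in\mathbb R^{n\times n}$ are symmetric, $M$ is positive definite, and $\Delta>0$. The method of Steihaug [12] and Toint [14] follows the conjugate-gradient path from $z=0$ until it meets the boundary. For $M=I$ and $c=0$, Steihaug proved that the norm increases along this path. Nothing is then lost by stopping, because the path never comes back.

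Dennis, Heinkenschloss and Vicente [2] use the method outside this setting. Their coupled trust region measures both the states and the controls of an optimal control problem, and the matching preconditioner is often too expensive to apply. They omit it, and observe in [2, Remark 7.1] that the iteration may then stop at the boundary although the quasi-Newton step is inside. We ask for which $A$, $M$ and $c$ this is possible, and in which norms Steihaug's theorem remains true.

For positive definite $A$ both questions have complete answers (Theorems 5.1 and 5.2). Apart from a trivial case, one needs $c=0$ and $AM=MA$. What remains is a finite system of linear inequalities on the eigenvalues of $M$, and the two systems differ only by a factor of two. For indefinite $A$ and commuting $M$, we show that the nonpositive eigenvalues never destroy monotonicity (Theorem 6.1). For instance, Steihaug's theorem holds in the norm of $|A|^s$ for all nonsingular $A$ exactly when $s\le1$. Theorem 7.1 describes all functions of the Hessian that can take the place of these powers. The results assume exact arithmetic and concern truncation by the trust region only.

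Steihaug's theorem rests on the positivity of the inner products of the search directions, which goes back to Hestenes and Stiefel [6]. For positive definite $A$, conjugacy also gives monotonicity in the energy norm. Nonnegative combinations of $I$ and $A$ are the only monotone choices of $M$ that we have found in the literature. Fong and Saunders [3] and Liu and Roosta [9] proved Euclidean monotonicity for MINRES, and Frommer [4] did so for Lanczos approximations to certain matrix functions. These works vary the method and keep the norm. The projected method of [5] restores monotonicity by solving augmented systems. Closest in spirit to our Section 7 is the work of Micchelli and Willoughby [11] on functions of Stieltjes matrices. Among our tools, the representation of a least-squares fit as an average of interpolants is due to Jacobi [8] (see also [1]), and its weights form a determinantal measure [10].

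We write $\|z\|_M^2=z^TMz$, and $M\preceq N$ means that $N-M$ is positive semidefinite. The real polynomials in $\lambda$ of degree at most $k$ form the space $\mathcal P_k$, with $\mathcal P_{-1}=\{0\}$.

Section 2 derives (1) from the SQP subproblem, and Section 3 introduces the extrapolation conditions. Section 4 contains the lemmas on polynomials. The classification is proved in Sections 5 and 6 and specialized to functions of the Hessian in Section 7. Section 8 bounds the overshoot and treats control problems, and Section 9 lists what is left open.

## 2. Structure of the subproblem.

The problem in [2] is to minimize $f(y,u)$ subject to $C(y,u)=0$ and bounds on $u$. Put

$$
G=C_y^{-1}C_u,\qquad W=\begin{pmatrix}-G\\ I\end{pmatrix}.
$$

A trial step is $s^{\mathsf n}+Ws_u$, where the quasi-normal component $s^{\mathsf n}$ changes only $y$. The coupled trust region is

$$
\|s^{\mathsf n}_y-Gs_u\|^2+\|S^{-1}s_u\|^2\le\delta^2. \tag{2}
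$$

Here $S$ is either $I$ or the diagonal affine-scaling matrix $D$. Algorithm 7.2 of [2] runs conjugate gradients with the residuals multiplied by $D^2$, and we read its boundary test as (2) applied to the accumulated step. Let $H$ be the Hessian approximation. In the variable $z=D^{-1}s_u$, this algorithm is the unpreconditioned method for (1) with

$$
A=DW^THWD,\qquad M=D(G^TG+S^{-2})D,\qquad c=DW^Ts^{\mathsf n}, \tag{3}
$$

$g=-DW^T(Hs^{\mathsf n}+\nabla f)$, and $\Delta=\delta^2-\|s^{\mathsf n}\|^2$.

The iteration starts from $z_0=0$ and $r_0=d_0=g$, and sets

$$
z_{k+1}=z_k+\alpha_kd_k,\qquad r_{k+1}=r_k-\alpha_kAd_k,\qquad d_{k+1}=r_{k+1}+\beta_kd_k, \tag{4}
$$

with $\alpha_k=r_k^Tr_k/d_k^TAd_k$ and $\beta_k=r_{k+1}^Tr_{k+1}/r_k^Tr_k$. The *path* is the polygon through the iterates. It ends at $z_k$ if $r_k=0$. It ends with the ray $\{z_k+td_k:t\ge0\}$ if $r_k\ne0$ and $d_k^TAd_k\le0$. When $A$ is positive definite, it ends at $z_*=A^{-1}g$.

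We adopt two conventions.

**A.1** Arithmetic is exact, and the path is not cut short by a residual test or by the bounds on $u$.

**A.2** The triple $(A,M,c)$, and hence $D$, is held fixed while $g$ and $\Delta$ vary.

Further stopping tests only shorten the path, so they do not affect our sufficient conditions or upper bounds.

We call $(A,M,c)$ **monotone** if, for every $g$ and every $\Delta>0$, the path never returns to $\{\Phi\le\Delta\}$ after leaving it. For positive definite $A$, we call the triple **safe** if, for every $g$ and every $\Delta>0$, the inequality $\Phi(z_*)\le\Delta$ implies $\Phi(z_k)\le\Delta$ for all $k$. Safety is the absence of premature termination, and monotonicity implies it.

If $c=0$, safety means $\|z_k\|_M\le\|z_*\|_M$ for all $g$ and $k$. Monotonicity then means that $\|\cdot\|_M$ is nondecreasing along the path. By convexity on each segment, this is equivalent to $z_k^TMd_k\ge0$ for all $g$ and $k$.

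## 3. The extrapolation conditions.

Let $0<\lambda_1<\dots<\lambda_p$, and let $\psi\in\mathbb R^p$ have positive entries. For a nonempty $J\subset\{1,\dots,p\}$, define

$$
\Lambda_J(\psi)=\sum_{i\in J}\omega_{J,i}\,\psi_i,\qquad
\omega_{J,i}=\prod_{j\in J\setminus\{i\}}\frac{\lambda_j}{\lambda_j-\lambda_i}. \tag{5}
$$

This is the value at zero of the polynomial of degree less than $|J|$ that interpolates the points $(\lambda_i,\psi_i)$, $i\in J$. For $\theta\in\{\frac12,1\}$, consider the condition

$$
\Lambda_J(\psi)\ \ge\ \theta\,\max_{i\in J}\psi_i\qquad\text{for all nonempty }J. \tag{$E_\theta$}
$$

Its solutions form a convex cone. Taking $J=\{i,j\}$ with $i<j$, we find that

$$
(E_1)\ \Longrightarrow\ \psi_j\le\psi_i,\qquad\qquad (E_{1/2})\ \Longrightarrow\ \psi_j\le2\psi_i. \tag{6}
$$

If $L$ interpolates $1/\lambda$ on $J$, then $1-\lambda L(\lambda)=\prod_{i\in J}(1-\lambda/\lambda_i)$. Differentiating at zero gives the second of the identities

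$$
\Lambda_J(1)=1,\qquad \Lambda_J(1/\lambda)=\sum_{i\in J}1/\lambda_i. \tag{7}
$$

So $1$ and $1/\lambda$ satisfy $(E_1)$. They will correspond to $M=A$ and $M=I$.

Although $(E_\theta)$ involves exponentially many sets, it can be checked with $p^2$ inequalities.

**PROPOSITION 3.1.** *Condition $(E_\theta)$ holds if and only if $\Lambda_J(\psi)\ge\theta\psi_j$ for the sets $J=\{j\}\cup\{i,i+1,\dots,p\}$, $1\le i,j\le p$.*

*Proof.* Fix $j$. We prove $\Lambda_J(\psi)\ge\theta\psi_j$ for all $J\ni j$ by downward induction on the sum of the elements of $J$. The case $J=\{j\}$ is trivial. If $J$ is neither $\{j\}$ nor one of the listed sets, there are $a\in J\setminus\{j\}$ and $b\notin J$ with $a<b$. Neville's recursion at zero gives

$$
\Lambda_J=\frac{\lambda_a}{\lambda_b}\,\Lambda_{(J\setminus\{a\})\cup\{b\}}+\Big(1-\frac{\lambda_a}{\lambda_b}\Big)\Lambda_{J\cup\{b\}}.
$$

This is a convex combination over two sets that contain $j$ and have larger sums. □

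## 4. Polynomial least squares.

Fix $\ell$ distinct positive nodes $\lambda_i$, $i\in\Sigma$, and weights $w_i>0$. Write

$$
\langle f,h\rangle_w=\sum_{i\in\Sigma}w_if(\lambda_i)h(\lambda_i),
$$

and regard $\psi$ as a function on the nodes. Let $q_0,\dots,q_{\ell-1}$ be the orthonormal polynomials. For $0\le k<\ell$, the kernel $K_k^w=\sum_{j\le k}q_j(0)q_j$ is the unique element of $\mathcal P_k$ with $\langle K_k^w,f\rangle_w=f(0)$ for all $f\in\mathcal P_k$.

The first lemma is standard [13].

**LEMMA 4.1.** *Let $j\le\ell$. A nonzero $F\in\mathcal P_j$ that is orthogonal to $\mathcal P_{j-1}$ has $j$ positive zeros. Hence it has degree $j$, and on $(-\infty,0]$ it has the sign of $(-1)^j$ times its leading coefficient.*

*Proof.* If $F$ vanishes at all nodes, then $j=\ell$ and we are done. Otherwise, suppose that $F$ changes sign fewer than $j$ times on $(0,\infty)$. The polynomial $h\in\mathcal P_{j-1}$ with exactly these points as zeros gives $\langle F,h\rangle_w\neq0$, a contradiction. □

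The next lemma expresses a linear form and bounds a quadratic form by the same weights.

**LEMMA 4.2.** *Let $0\le k<\ell$. There are numbers $\pi_J^w>0$ that sum to one, indexed by the sets $J\subset\Sigma$ with $|J|=k+1$, such that for every $\psi$ and every $f\in\mathcal P_k$,*

$$
\langle\psi,K_k^w\rangle_w=\sum_J\pi_J^w\Lambda_J(\psi), \tag{8}
$$

$$
\langle\psi f,f\rangle_w\le\langle f,f\rangle_w\sum_J\pi_J^w\max_J\psi. \tag{9}
$$

*Proof.* Let $U$ be the $\ell\times(k+1)$ matrix with entries $\sqrt{w_i}\,q_j(\lambda_i)$, and let $U_J$ consist of its rows in $J$. Put $\pi_J^w=(\det U_J)^2$. These numbers are positive because the nodes are distinct. They sum to $\det U^TU=1$ by the Cauchy–Binet formula.

Let $y_i=\sqrt{w_i}\,\psi_i$, and let $U^{(j)}$ be $U$ with column $j$ replaced by $y$. The Cauchy–Binet formula and Cramer's rule give

$$
\langle\psi,q_j\rangle_w=\det(U^TU^{(j)})=\sum_J\det U_J\,\det U_J^{(j)}=\sum_J\pi_J^w\,(U_J^{-1}y_J)_j.
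$$

The vector $U_J^{-1}y_J$ holds the coefficients of the interpolant of $\psi$ on $J$ in the basis $q_0,\dots,q_k$. Multiplying by $q_j(0)$ and summing over $j$ proves (8).

For (9), first let $\psi$ be the indicator of a set $B\subset\Sigma$. The quadratic form has matrix $Q=U_B^TU_B$, and $0\preceq Q\preceq I$. Applying the Cauchy–Binet formula to the rows outside $B$, we get

$$
\sum_{J\cap B=\emptyset}\pi_J^w=\det(I-Q)\le1-\lambda_{\max}(Q).
$$

This is (9) for indicators, and (9) is an equality for constants. In general, with $\psi_0=\min\psi$,

$$
\psi=\psi_0+\int_{\psi_0}^\infty\mathbf 1_{\{\psi>t\}}\,dt,\qquad
\max_J\psi=\psi_0+\int_{\psi_0}^\infty\max_J\mathbf 1_{\{\psi>t\}}\,dt,
$$

so (9) follows by integration. □

Monotonicity will involve a mixed product to which (9) does not apply directly. We handle it by locating the zeros of the eigenpolynomials of the form in (9).

**LEMMA 4.3.** *Let $0\le k<\ell$, and let $\psi$ be strictly decreasing on the nodes. There is an orthonormal basis $f_0,\dots,f_k$ of $\mathcal P_k$, and there are numbers $\tau_j$, such that:*

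*(a) $\langle\psi f_j,h\rangle_w=\tau_j\langle f_j,h\rangle_w$ for all $h\in\mathcal P_k$;*

*(b) each $f_j$ has $k$ positive zeros and is positive on $(-\infty,0]$;*

*(c) if $P\in(-\lambda)^{k+1}+\mathcal P_k$ is orthogonal to $\mathcal P_k$, then $\langle\psi f_j,P\rangle_w\ge0$.*

*Proof.* The spectral theorem gives a basis that satisfies (a). Fix $j$. The number $\tau_j=\langle\psi f_j,f_j\rangle_w$ is a weighted mean of the $\psi_i$. So the piecewise linear interpolant of $\psi$ takes this value at a point $\xi$ of the interval spanned by the nodes. Since $\psi$ is strictly decreasing, we can write

$$
\psi_i-\tau_j=\eta_i(\xi-\lambda_i),\qquad\eta_i>0,
$$

choosing $\eta_i=1$ if $\lambda_i=\xi$.

By (a), the polynomial $F=(\xi-\lambda)f_j$ is orthogonal to $\mathcal P_k$ for the positive weights $w_i\eta_i$. It has $k+1$ positive zeros by Lemma 4.1. This proves (b), after a change of the sign of $f_j$ if necessary.

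The leading coefficient of $F$ now has sign $(-1)^{k+1}$, so $P-\rho F\in\mathcal P_k$ for some $\rho>0$. Therefore

$$
\langle\psi f_j,P\rangle_w=\langle(\psi-\tau_j)f_j,P\rangle_w=\langle F,P\rangle_{w\eta}=\rho\langle F,F\rangle_{w\eta}\ge0.\qquad\square
$$

**LEMMA 4.4.** *Let $0\le k<\ell$ and $R=q_k/q_k(0)$. If $\psi$ is nonincreasing on the nodes, then*

$$
\langle\psi R,K_k^w\rangle_w\le\sum_J\pi_J^w\max_J\psi.
$$

*Proof.* By continuity we may assume that $\psi$ is strictly decreasing. By Lemmas 4.1 and 4.3, the leading coefficients of $R$ and $f_j$ both have sign $(-1)^k$. Since $R$ is orthogonal to $\mathcal P_{k-1}$, it follows that $\langle R,f_j\rangle_w>0$.

The numbers $t_j=f_j(0)\langle R,f_j\rangle_w$ are therefore positive, and their sum is $R(0)=1$. From $K_k^w=\sum_jf_j(0)f_j$ we obtain

$$
\langle\psi R,K_k^w\rangle_w=\sum_jt_j\tau_j\le\max_j\tau_j.
$$

Now apply (9) to each $f_j$. □

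## 5. Positive definite Hessians.

In this section $A$ is positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_p$. If $p=1$, the path is a segment and every triple is monotone.

**LEMMA 5.1.** *If $p\ge2$ and $(A,M,c)$ is safe, then $c=0$ and $AM=MA$.*

*Proof.* Let $v,v'$ be unit eigenvectors for eigenvalues $\lambda\ne\lambda'$. Take $t$ so large that $\Phi(tv)>0$, and choose $g$ so that $z_*=t(v+\epsilon v')$. Then $\alpha_0=1/\lambda+O(\epsilon^2)$, and

$$
\Phi(z_1)-\Phi(z_*)=2t\epsilon\Big(\frac{\lambda'}{\lambda}-1\Big)(c+tMv)^Tv'+O(\epsilon^2).
$$

Safety with $\Delta=\Phi(z_*)$ makes this nonpositive for small $\epsilon$ of either sign. Hence $(c+tMv)^Tv'=0$ for all large $t$, which gives $v^TMv'=0$ and $c^Tv'=0$. Every eigenvector can play the role of $v'$. □

Assume from now on that $AM=MA$. A **profile** of $(A,M)$ is a vector $\psi\in\mathbb R^p$ in which $\psi_i$ is an eigenvalue of $A^{-1}M$ on the eigenspace of $\lambda_i$. If $M=\phi(A)$, as is always the case when $p=n$, the only profile is $\psi_i=\phi(\lambda_i)/\lambda_i$.

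Given $g\neq0$, write $z_*=\sum_{i\in\Sigma}v_i$ with $Av_i=\lambda_iv_i\neq0$, and let $\ell=|\Sigma|$. Set

$$
\nu_i=v_i^TAv_i,\qquad \mu_i=\lambda_i\nu_i=\|Av_i\|^2,\qquad \psi_i=v_i^TMv_i/\nu_i. \tag{10}
$$

This $\psi$ is the restriction to $\Sigma$ of a convex combination of profiles. It therefore satisfies $(E_\theta)$ whenever all profiles do. For polynomials $f$ and $h$,

$$
(f(A)z_*)^TM\,h(A)z_*=\langle\psi f,h\rangle_\nu. \tag{11}
$$

We recall from [6] that $z_*-z_k=R_k(A)z_*$, where $R_k$ minimizes $\langle R,R\rangle_\nu$ over $R\in\mathcal P_k$ with $R(0)=1$. The minima $\varepsilon_k$ decrease strictly to $\varepsilon_\ell=0$. Put $\sigma_k=\varepsilon_k-\varepsilon_{k+1}$.

Optimality says that $R_k$ is $\mu$-orthogonal to $\mathcal P_{k-1}$. Since $f-f(0)R_k\in\lambda\mathcal P_{k-1}$ for $f\in\mathcal P_k$, it also gives $\langle R_k,f\rangle_\nu=f(0)\varepsilon_k$. Subtracting this identity for $k$ and $k+1$ yields the second of the formulas

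$$
R_k=\varepsilon_kK_k^\nu,\qquad R_k-R_{k+1}=\sigma_k\lambda K_k^\mu,\qquad 0\le k<\ell. \tag{12}
$$

Taking the $\mu$-inner product of that formula with $K_k^\mu$, we also get

$$
z_{k+1}-z_k=\sigma_kK_k^\mu(A)g,\qquad \sigma_k\langle\lambda K_k^\mu,K_k^\mu\rangle_\mu=1. \tag{13}
$$

**LEMMA 5.2.** *For $0\le k<\ell$,*

$$
\|z_*\|_M^2-\|z_k\|_M^2\ \ge\ \varepsilon_k\sum_J\pi_J^\nu\big(2\Lambda_J(\psi)-\max_J\psi\big), \tag{14}
$$

$$
z_k^TM(z_*-z_k)\ \ge\ \varepsilon_k\sum_J\pi_J^\nu\big(\Lambda_J(\psi)-\max_J\psi\big). \tag{15}
$$

*If $\psi$ is nonincreasing, then also*

$$
z_k^TM(z_{k+1}-z_k)\ \ge\ \sigma_k\sum_J\pi_J^\mu\big(\Lambda_J(\psi)-\max_J\psi\big). \tag{16}
$$

*Proof.* By (11), the left sides of (14) and (15) are

$$
2\langle\psi,R_k\rangle_\nu-\langle\psi R_k,R_k\rangle_\nu\qquad\text{and}\qquad\langle\psi,R_k\rangle_\nu-\langle\psi R_k,R_k\rangle_\nu. \tag{17}
$$

Apply (8) with $R_k=\varepsilon_kK_k^\nu$, and (9) with $f=R_k$.

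By (11) and (12), the left side of (16) is

$$
\sigma_k\big(\langle\psi,K_k^\mu\rangle_\mu-\langle\psi R_k,K_k^\mu\rangle_\mu\big).
$$

Apply (8) and Lemma 4.4 with $w=\mu$. □

Each individual term of these sums can be isolated at the last iteration.

**LEMMA 5.3.** *Let $\psi$ be a profile, $j\in J$, and $k=|J|-1$. There is a sequence of vectors $g$ for which $z_{k+1}=z_*$ and*

$$
\frac{\|z_*\|_M^2-\|z_k\|_M^2}{\varepsilon_k}\to2\Lambda_J(\psi)-\psi_j,\qquad
\frac{z_k^TM(z_*-z_k)}{\varepsilon_k}\to\Lambda_J(\psi)-\psi_j.
$$

*Proof.* Take $\Sigma=J$, and let the $v_i$ be common eigenvectors of $A$ and $M$ that realize the profile. By (8) and (12), $\langle\psi,R_k\rangle_\nu=\varepsilon_k\Lambda_J(\psi)$.

Lagrange's formula shows that $K_k^\nu(\lambda_i)=\omega_{J,i}/\nu_i$. Hence

$$
\frac{\langle\psi R_k,R_k\rangle_\nu}{\varepsilon_k}=\frac{\sum_{i\in J}\psi_i\,\omega_{J,i}^2/\nu_i}{\sum_{i\in J}\omega_{J,i}^2/\nu_i}.
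$$

This tends to $\psi_j$ when $\nu_j\to0$ and the other weights stay fixed. Now use (17). □

We can now classify the trust regions that exclude premature termination.

**THEOREM 5.1.** *Let $A$ be positive definite and not a multiple of $I$. Then $(A,M,c)$ is safe if and only if $c=0$, $AM=MA$, and every profile satisfies $(E_{1/2})$.*

*Proof.* Necessity follows from Lemmas 5.1 and 5.3, and sufficiency from (14). □

**THEOREM 5.2.** *Let $A$ be positive definite and not a multiple of $I$. The following are equivalent:*

*(a) $(A,M,c)$ is monotone;*

*(b) $c=0$ and $z_k^TM(z_*-z_k)\ge0$ for all $g$ and $k$;*

*(c) $c=0$, $AM=MA$, and every profile satisfies $(E_1)$.*

*Proof.* Each of (a) and (b) implies safety, and hence $c=0$ and $AM=MA$. Each also implies $z_k^TM(z_*-z_k)\ge0$ at the last step. So Lemma 5.3 gives (c).

Conversely, under (c) the vector $\psi$ in (10) satisfies $(E_1)$, and it is nonincreasing by (6). Then (16) gives (a), and (15) gives (b). □

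**REMARK 5.1.** For $n\geq2$, a fixed pair $(M,c)$ is safe for a nonempty open set of positive definite matrices $A$ only if $c=0$ and $M$ is a multiple of $I$. Indeed, the matrices that commute with a nonscalar $M$ form a proper subspace. In (3) with $S=I$, this says that $W^Ts^{\mathsf n}=0$ and that $D^2$ is a multiple of $(W^TW)^{-1}$. Up to a scalar, the preconditioner omitted in [2] is thus the only one that works independently of the Hessian.

**REMARK 5.2.** The MINRES iterates for $(A,g)$ are $A^{-1/2}$ times the conjugate-gradient iterates for $(A,A^{1/2}g)$. Both theorems therefore hold for MINRES, with profiles taken from $A^{-2}M$. The case $M=I$ recovers the monotonicity of the iterate norms proved in [3].

## 6. Indefinite Hessians.

Steihaug's theorem allows negative curvature, and the monotonicity criterion extends to that case.

**THEOREM 6.1.** *Let $A$ be symmetric, and let the positive definite matrix $M$ commute with $A$. Let $A_+$ and $M_+$ be their restrictions to the span of the eigenvectors of $A$ with positive eigenvalues. Then $(A,M,0)$ is monotone if and only if every profile of $(A_+,M_+)$ satisfies $(E_1)$. The condition is void if $A$ has no positive eigenvalue.*

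*Proof.* Necessity follows from Lemma 5.3 with $g$ in the positive subspace.

For sufficiency, let $k\ge1$, and suppose that $d_0,\dots,d_{k-1}$ have positive curvature and $r_k\ne0$. We must show that $z_k^TMd_k\ge0$.

Write $g=g_++\sum_jg_j$, where $g_+$ lies in the positive subspace and the $g_j$ are eigenvectors for distinct eigenvalues $-a_j\le0$. Let $\ell$, $\mu$ and $\psi$ be the quantities (10) for $g_+$. Put $[f,h]=\langle\lambda f,h\rangle_\mu$, so that

$$
(f(A)g_+)^TM\,h(A)g_+=[\psi f,h].
$$

By (4), $z_k=Z(A)g$ with $Z\in\mathcal P_{k-1}$, and $d_k$ is a positive multiple of $P(A)g$ with $P\in(-\lambda)^k+\mathcal P_{k-1}$. The numbers $\alpha_i,\beta_i$, $i<k$, are positive. Induction in (4) therefore shows that the residual and direction polynomials are positive on $(-\infty,0]$. So are $Z$ and $P$. Consequently

$$
z_k^TMP(A)g=[\psi Z,P]+\sum_jZ(-a_j)P(-a_j)\,g_j^TMg_j\ \ge\ [\psi Z,P]. \tag{18}
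$$

For nonzero $h\in\mathcal P_{k-1}$, the vector $h(A)g$ is a nontrivial combination of the conjugate directions $d_0,\dots,d_{k-1}$. Hence

$$
[h,h]\ge(h(A)g)^TA\,h(A)g>0.
$$

Thus $\ell\ge k$, and $[\cdot,\cdot]$ is an inner product on $\mathcal P_{k-1}$. Define $Z^+,Y_j\in\mathcal P_{k-1}$ and $P^+\in(-\lambda)^k+\mathcal P_{k-1}$ by

$$
[Z^+,h]=\langle1,h\rangle_\mu,\qquad[Y_j,h]=h(-a_j),\qquad[P^+,h]=0\qquad(h\in\mathcal P_{k-1}).
$$

Both $r_k$ and $Ad_k$ are orthogonal to $h(A)g$ for all $h\in\mathcal P_{k-1}$. Separating the positive and nonpositive eigenvalues in these relations, we obtain

$$
Z=Z^++\sum_j\|g_j\|^2\big(1+a_jZ(-a_j)\big)Y_j,\qquad
P=P^++\sum_j\|g_j\|^2a_jP(-a_j)\,Y_j.
$$

All coefficients are nonnegative. By (18), it suffices to prove that

$$
[\psi Z^+,P^+],\qquad[\psi Z^+,Y_j],\qquad[\psi Y_j,P^+],\qquad[\psi Y_j,Y_{j'}] \tag{19}
$$

are nonnegative. Let $z_0^+,\dots,z_k^+$ be the iterates for $g_+$, so that $z_k^+=Z^+(A)g_+$. By (6) and (16), the $M$-norm is nondecreasing along their path.

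Consider the first product. If $\ell>k$, then $P^+(A)g_+$ is a positive multiple of the next search direction for $g_+$, and the product is nonnegative. If $\ell=k$, then $P^+$ vanishes on the nodes, and the product is zero.

For the second product, note that $K_0^\mu,\dots,K_{k-1}^\mu$ are orthogonal for $[\cdot,\cdot]$. Expand $Y_j$ in this basis, use (13), and sum by parts. With $q_i$ orthonormal for $\mu$, this gives

$$
Y_j(A)g_+=\sum_{i<k}K_i^\mu(-a_j)\,(z_{i+1}^+-z_i^+)=\sum_{i<k}q_i(0)q_i(-a_j)\,(z_k^+-z_i^+).
$$

The last coefficients are positive by Lemma 4.1. Moreover,

$$
(z_k^+)^TM(z_k^+-z_i^+)\ge\|z_k^+\|_M\big(\|z_k^+\|_M-\|z_i^+\|_M\big)\ge0.
$$

So the second product is nonnegative.

For the last two products we use only that $\psi$ is positive and nonincreasing. By continuity we may assume that it is strictly decreasing. Apply Lemma 4.3 with weights $\lambda_i\mu_i$ and degree $k-1$. Then $Y_j=\sum_if_i(-a_j)f_i$, with positive coefficients by part (b). Part (c) gives $[\psi Y_j,P^+]\ge0$. Since every $\tau_i$ is positive, part (a) gives

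$$
[\psi Y_j,Y_{j'}]=\sum_i\tau_if_i(-a_j)f_i(-a_{j'})\ge0.\qquad\square
$$

## 7. Norms given by a function of the Hessian.

Call $\phi:(0,\infty)\to(0,\infty)$ *safe*, or *monotone*, if $(A,\phi(A),0)$ has that property for every positive definite $A$ of every order. By Theorems 5.1 and 5.2, this means that $\psi(\lambda)=\phi(\lambda)/\lambda$ satisfies $(E_{1/2})$, or $(E_1)$, on every finite subset of $(0,\infty)$. In this section we identify $J$ with its set of nodes.

We use Bernstein's theorem in its difference form [15, Chapter IV]. It states that if the divided differences of order $j$ of a function on $(0,\infty)$, multiplied by $(-1)^j$, are nonnegative for every $j\ge0$, then the function is the Laplace transform of a unique positive measure on $[0,\infty)$. Such functions are called completely monotone.

**THEOREM 7.1.** *The function $\phi$ is safe ($\theta=\frac12$), or monotone ($\theta=1$), if and only if*

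$$
\phi(\lambda)=\lambda^2\int_{[0,\infty)}e^{-\lambda t}\,m(dt) \tag{20}
$$

*for a positive measure $m$ such that*

$$
\int_{[T,\infty)}e^{-\lambda(t-T)}\,m(dt)\ \ge\ \theta\int_{[0,\infty)}e^{-\lambda t}\,m(dt)\qquad\text{for all }\lambda,T>0. \tag{21}
$$

*Proof.* Put $\chi=\phi/\lambda^2$, and let $\chi[J]$ be its divided difference on $J$. By (5),

$$
\Lambda_J(\psi)=(-1)^{|J|-1}\chi[J]\prod_{a\in J}a.
$$

So $(E_\theta)$ implies (20). It remains to show that, given (20), condition $(E_\theta)$ is equivalent to (21).

Let $X_J$ be a sum of independent exponential random variables with the rates $a\in J$. Partial fractions in its Laplace transform show that its density is

$$
\rho_J(t)=\sum_{a\in J}\omega_{J,a}\,ae^{-at}.
$$

Hence $\Lambda_J(\psi)=\int\rho_J\,dm$. For nonempty $J$ and $a\notin J$, the density $\rho_{J\cup\{a\}}$ is the convolution of $\rho_J$ with $ae^{-at}$. Tonelli's theorem gives

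$$
\Lambda_{J\cup\{a\}}(\psi)=\mathbb E\,h_a(X_J),\qquad h_a(T)=a\int_{[T,\infty)}e^{-a(t-T)}\,m(dt). \tag{22}
$$

Since $h_a(0)=\psi(a)$, condition (21) reads $h_a(T)\ge\theta\psi(a)$. By (22), it implies $(E_\theta)$.

Conversely, assume $(E_\theta)$, fix $a$, and let $T>0$ not be an atom of $m$. Let $J_j$ consist of $j$ distinct rates in $[j/T,(j+1)/T]$. The mean of $X_{J_j}$ tends to $T$, and its variance is at most $T^2/j$. For large $j$ we have $a\notin J_j$ and

$$
\mathbb E\,e^{2aX_{J_j}}\le(1-2aT/j)^{-j},
$$

which is bounded. Since $0\le h_a(t)\le e^{at}\psi(a)$, the variables $h_a(X_{J_j})$ are uniformly integrable. As $h_a$ is continuous at $T$, (22) yields $h_a(T)\ge\theta\psi(a)$ in the limit. Left continuity of $h_a$ extends this to the atoms. □

**COROLLARY 7.1.** *If $\phi(\lambda)/\lambda$ is completely monotone, then $\phi$ is monotone. The power $\lambda^s$ is monotone for $s\le1$ and is not safe for $s>1$. Consequently $(A,|A|^s,0)$ is monotone for all nonsingular symmetric $A$ if and only if $s\le1$.*

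*Proof.* If $\phi/\lambda$ is the Laplace transform of $m_0$, then (20) holds with the nondecreasing density $m_0([0,t])$. This gives (21) with $\theta=1$, and it applies to $\lambda^s$ for $s\le1$. For $s>1$, the function $\lambda^{s-1}$ violates (6). The last assertion follows from Theorem 6.1. □

The sufficient condition in the corollary is not necessary. The measure with unit atoms at $1,2,3,\dots$ satisfies (21) with $\theta=1$. So $\phi(\lambda)=\lambda^2/(e^\lambda-1)$ is monotone, although $m$ has no density and $\phi/\lambda$ is not completely monotone.

The two classes are also different. The density $1+e^{-t}$ satisfies (21) with $\theta=\frac12$, so $\phi(\lambda)=\lambda(2\lambda+1)/(\lambda+1)$ is safe. By (6), it is not monotone.

One may ask only that the sequence $\|z_k\|_M$ be nondecreasing. This property lies between monotonicity and safety. For sublinear $\phi$ it gives nothing new.

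**PROPOSITION 7.1.** *Suppose that $\liminf_{\lambda\to\infty}\phi(\lambda)/\lambda=0$. If $\|z_k\|_{\phi(A)}$ is nondecreasing in $k$ for all positive definite $A$ and all $g$, then $\phi$ is monotone.*

*Proof.* Write $K=K_k^\mu$ and $M=\phi(A)$. By (11)–(13),

$$
\frac{\|z_{k+1}\|_M^2-\|z_k\|_M^2}{\sigma_k}=2\langle\psi(1-R_k),K\rangle_\mu+\frac{\langle\lambda\psi K,K\rangle_\mu}{\langle\lambda K,K\rangle_\mu}. \tag{23}
$$

If $\phi$ is not monotone, the first term on the right is negative for some $A$, $g$ and $k<\ell$.

Fix $b>0$ and add an eigenvalue $L$ with $\mu$-weight $bL^{-2k-1}$. Let $L\to\infty$ along a sequence with $\psi(L)\to0$. The polynomials $R_k$ and $K$ depend continuously on the moments of $\mu$ of orders $0,\dots,2k$, so they converge to the original ones. The first term and the numerator in (23) also converge to their original values.

The denominator converges to its original value plus $b$ times the square of the coefficient of $\lambda^k$ in $K$. This coefficient is nonzero because $q_k(0)\ne0$. So (23) is negative for large $b$ and then large $L$, a contradiction. □

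## 8. Size of the overshoot and examples.

Exact safety is rare, since it requires commutation. Each monotone norm, however, controls all norms equivalent to it.

**THEOREM 8.1.** *Let $A$ be positive definite, let $(A,N,0)$ be monotone, and suppose that $tN\preceq M\preceq\kappa^2tN$ for some $t>0$ and $\kappa\ge1$. Then*

$$
\|z_k\|_M\le\tfrac12(\kappa+\kappa^{-1})\,\|z_*\|_M\qquad\text{for all }g\text{ and }k. \tag{24}
$$

*For a fixed $M$ with condition number $\kappa^2$, the supremum of $\|z_k\|_M/\|z_*\|_M$ over all positive definite $A$, all $g\ne0$ and all $k$ equals $\frac12(\kappa+\kappa^{-1})$.*

*Proof.* The case $p=1$ is trivial. Otherwise Theorem 5.2(b) gives

$$
z_k^TNz_k\le z_k^TNz_*\le\|Nz_k\|_{M^{-1}}\|z_*\|_M.
$$

The Kantorovich inequality [7] states that

$$
\|y\|_M\|Ny\|_{M^{-1}}\le\tfrac12(\kappa+\kappa^{-1})\,y^TNy.
$$

Together these prove (24).

Suppose that $\kappa^2>1$ is the ratio of the extreme eigenvalues of $N^{-1}M$. The Kantorovich inequality is then an equality when $y$ is the sum of the two corresponding eigenvectors, normalized in the $N$-norm. A suitable multiple $x$ of $M^{-1}Ny$ is independent of $y$ and satisfies

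$$
y^TNx=y^TNy,\qquad\|y\|_M=\tfrac12(\kappa+\kappa^{-1})\|x\|_M. \tag{25}
$$

Take $N=I$ and $x'=(1+\epsilon)x$ with $\epsilon>0$. Define $A$ as the identity on the orthogonal complement of the plane spanned by $x'$ and $y$, and on that plane by

$$
y^TAy=y^TAx'=y^Ty,\qquad x'^TAx'=(1+\epsilon)\,y^Ty.
$$

Then $A$ is positive definite and $Ax'=y$. For $g=y$ we get $z_1=y$ and $z_*=x'$. Let $\epsilon\to0$. □

We apply the results to the objective $\frac12\|y-y_d\|^2+\frac\gamma2\|u\|^2$, $\gamma>0$, with a linear state equation. We use the exact Hessian and take $s^{\mathsf n}=0$.

**EXAMPLE 8.1 (no bounds).** Here $D=S=I$, $A=G^TG+\gamma I$, and $M=A+(1-\gamma)I$. The profile is $1+(1-\gamma)/\lambda$. Assume $p\ge2$. By (6) and (7), the triple is monotone exactly when $\gamma\le1$.

For $\gamma>1$, condition $(E_{1/2})$ reads

$$
(\gamma-1)\Big(2\sum_{i\in J}\lambda_i^{-1}-\lambda_{\max J}^{-1}\Big)\le1,
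$$

and the left side increases with $J$. Premature termination is therefore impossible if and only if

$$
(\gamma-1)\Big(\frac2{\lambda_1}+\dots+\frac2{\lambda_{p-1}}+\frac1{\lambda_p}\Big)\le1.
$$

For a fixed $\gamma>1$, this fails as soon as $(2p-1)(\gamma-1)>\gamma+\|G\|^2$. Refining the discretization can thus destroy safety.

**EXAMPLE 8.2 (the two choices of $S$).** Let $\gamma<1$ and $D\preceq I$, as in the implementation in [2]. If $S=D$, then $M=A+I-\gamma D^2$, so $(1-\gamma)(A+I)\preceq M\preceq A+I$. If $S=I$, then $A\preceq M\preceq A/\gamma$. The factors in (24) are

$$
\frac{2-\gamma}{2\sqrt{1-\gamma}}\quad(S=D),\qquad\qquad\frac{1+\gamma}{2\sqrt\gamma}\quad(S=I).
$$

Neither depends on $G$ or $D$. For $\gamma=10^{-2}$, the first is below $1.00002$ and the second is $5.05$.

The second factor is the supremum over $G$ and $D$. To see this, work in the variable $s_u\in\mathbb R^2$ with $G^TG=\operatorname{diag}(b,0)$. Choose $x,y$ as in (25) for the norm matrix $G^TG+I$ and $N=G^TG+\gamma I$. Here $\kappa^2\to1/\gamma$ as $b\to\infty$. The vectors $y$ and $Nx$ form an acute angle, so after a rotation of the controls both have positive entries. Choose a diagonal $D\preceq I$ with $D^2Nx$ parallel to $y$. When the Newton step is $x$, the first iterate is then $y$.

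**EXAMPLE 8.3 (Sobolev norms for the state).** Let $D=S=I$, and let the state equation be $Ly=u$ with $L$ symmetric positive definite. Measure the state step in (2) in the norm of $L^t$, $0\le t<2$. For a discretized Laplacian and $t=1$, this is the $H^1$ seminorm. With $s=1-t/2$,

$$
A=L^{-2}+\gamma I,\qquad M=I+(A-\gamma I)^s.
$$

By Corollary 7.1, the matrix $N=I+A^s$ gives a monotone triple. Subadditivity of $\lambda^s$ gives $M\preceq N\preceq(1+\gamma^s)M$. Hence (24) yields

$$
\|z_k\|_M\le\big(1+\gamma^{2s}/8\big)\|z_*\|_M
$$

for every $L$. For $t=1$, premature termination can occur only if the Newton step has norm greater than $\delta/(1+\gamma/8)$. Comparison with combinations of $I$ and $A$ cannot give a bound independent of $L$ here, since $1+\sqrt{\lambda-\gamma}$ is not equivalent to an affine function on $(\gamma,\infty)$.

## 9. Conclusions.

For positive definite Hessians, we have classified the ellipsoidal trust regions in which truncated conjugate gradients never stop prematurely, and those to which the path never returns. Both classes are described by commutation and by polynomial extrapolation to zero. Among commuting norms, the second description remains valid under negative curvature. These norms also give bounds on the overshoot in the coupled algorithm of [2] that are independent of the state equation for the tracking problems of Section 8.

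Two cases are not settled. For indefinite $A$, we have not classified the monotone norms that do not commute with $A$. For a fixed positive definite $A$, monotonicity of the sequence $\|z_k\|_M$ alone has only been placed between $(E_1)$ and $(E_{1/2})$.

## REFERENCES

[1] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[2] J. E. Dennis, M. Heinkenschloss, and L. N. Vicente, *Trust-region interior-point algorithms for a class of nonlinear programming problems*, Tech. Rep. CRPC-TR95512-S, Rice University, 1995.

[3] D. C.-L. Fong and M. A. Saunders, *CG versus MINRES: an empirical comparison*, SQU J. Sci., 17 (2012), pp. 44–62.

[4] A. Frommer, *Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices*, Electron. Trans. Numer. Anal., 35 (2009), pp. 118–128.

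[5] N. I. M. Gould, M. E. Hribar, and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 1376–1395.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[7] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[8] C. G. J. Jacobi, *De formatione et proprietatibus determinantium*, J. Reine Angew. Math., 22 (1841), pp. 285–318.

[9] Y. Liu and F. Roosta, *MINRES: from negative curvature detection to monotonicity properties*, SIAM J. Optim., 32 (2022), pp. 2636–2661.

[10] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[11] C. A. Micchelli and R. A. Willoughby, *On functions which preserve the class of Stieltjes matrices*, Linear Algebra Appl., 23 (1979), pp. 141–156.

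[12] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] P. L. Toint, *Towards an efficient sparsity exploiting Newton method for minimization*, in Sparse Matrices and Their Uses, I. S. Duff, ed., Academic Press, 1981, pp. 57–87.

[15] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
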